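# A distortion-rate limit for the assisted graphical model: weak gene networks with collinear regulators

Claude

*Autonomous unpublished manuscript*

## Abstract

The assisted graphical model of Fan et al uses measured regulators to improve estimation of the precision matrix of gene expressions. Its error bound equals that of the graphical Lasso, which leaves open how much the regulators can contribute. We study Gaussian data in which each of $p$ genes has at most $d$ neighbors and at most $k$ regulators among $q$ arbitrarily correlated candidates. The analysis is local and asymptotic. The regulated and residual covariance matrices approach known diagonal matrices, $q/p\to\infty$, $d/k$ exceeds a logarithmic factor, and $k\log q+d\log p$ is small compared with $\sqrt n$.

When the graph is known, the reduction in the minimax squared error of a gene's connections is given by Shannon's Gaussian distortion-rate function at $k\log q$ nats. If regulators explain a common fraction $r$ of the variance, a gene with $d$ neighbors saves the fraction $r(1-r)q^{-2k/d}$. When the graph is unknown, $r$ is common, and $d$, $\log q$ and $\log n$ are subpolynomial in $p$, the minimax squared Frobenius error is asymptotic to
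$$\frac{2pd\log p}{n}\left\{1-2r(1-r)\Big(1-\frac{k\log q}{d\log p}\Big)_+\right\}.$$
Thus no estimator has a first-order minimax gain once $k\log q\ge d\log p$. This can happen under all hypotheses of the theorem of Fan et al, with one regulator of unit effect per gene.

**Keywords:** assisted analysis; distortion-rate function; gene expression; graphical model; minimax lower bound

## 1 | INTRODUCTION

Gene expressions are now often profiled together with copy numbers, methylation levels and other regulators. Network methods use these measurements in two ways. One family adjusts for them and estimates the network conditional on the regulators.²˒³ The other keeps the marginal network as the target and uses the regulators to estimate it more accurately. The assisted graphical model (AGM) of Fan et al¹ belongs to the second family.

Let $\mathbf y\in\mathbb R^p$ contain the expressions and $\mathbf x\in\mathbb R^q$ the regulators. The model is
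$$\mathbf y=B^\top\mathbf x+\mathbf w,\tag{1}$$
where $B$ is sparse, and the target is the sparse matrix $\Theta=\operatorname{Cov}(\mathbf y)^{-1}$. The AGM fits (1) by penalized regression, downweights the sample covariances between fitted values and residuals, and applies the graphical Lasso. Suppose that $\Theta$ has $s$ nonzero off-diagonal entries. Theorem 1 of Fan et al bounds the squared Frobenius error by $O_P\{(s+p)\log p/n\}$, under conditions that include $q^4/n\to0$. The authors remark that this last condition can be relaxed.

The same rate is available without regulators,⁴˒⁵ and the known minimax theory for sparse precision matrices concerns rates in that unassisted problem.⁶ To measure assistance, one needs the leading constant. We know of no published lower bound for the assisted problem, or of any result describing how the gain depends on $q$.

In this article, we find the constant in two settings, for weakly dependent genes and with no restriction on the correlations among regulators. In both, the gain depends on $k\log q$, the number of nats needed to name the regulators of one gene. For estimating known edges, the gain decays exponentially in $k\log q/d$. For estimating an unknown graph, it decreases linearly and is zero from $k\log q=d\log p$ onward. The lower bounds arrange near-copies of the true regulators as a code that the data cannot decode. The upper bounds show that no arrangement of regulators does more damage.

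Several ingredients come from earlier work. The threshold $2\log p$ is classical for sparse normal means.⁷ The closest statistical result is that of Verzelen,⁸ who showed, up to constants, that sparsity stops helping in worst-case fixed-design regression when $k\log(q/k)$ reaches the number of observations. Here the corresponding dimension is the degree of a gene, however large $n$ is. Forming codewords from a few columns of a design is the idea of sparse superposition codes.⁹ It is known that good codes, below their decoding threshold, are as hard to estimate as Gaussian signals,¹⁰˒¹¹ and that Stam's inequality¹² gives a converse for Bayes risk. Our contribution is to show that these phenomena determine the value of regulators, and to obtain the resulting minimax constants.

Section 2 gives the construction and the theorems, Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the Appendices.

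## 2 | METHODS

We observe $n$ independent copies of $(\mathbf x,\mathbf y)$ from (1), where $\mathbf x\sim N(0,\Sigma_X)$ and $\mathbf w\sim N(0,\Sigma_W)$ are independent. Put $\mathbf u=B^\top\mathbf x$, $\Sigma_U=\operatorname{Cov}(\mathbf u)$ and $\Sigma=\Sigma_U+\Sigma_W=\Theta^{-1}$. The $j$th columns of $B$ and $\Theta$ are $\mathbf b_j$ and $\boldsymbol\theta_j$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

### 2.1 | The source of assistance

Suppose that the genes are nearly uncorrelated, have unit variance, and that regulators explain a fraction $r_j$ of the variance of gene $j$. For $i\ne j$,
$$y_iy_j=(u_iu_j+w_iw_j)+u_iw_j+u_jw_i .$$
The three terms are nearly uncorrelated, with variances close to
$$v_{ij}=r_ir_j+(1-r_i)(1-r_j),\qquad c_{ij}^2=r_i(1-r_j),\qquad c_{ji}^2=r_j(1-r_i).$$
These add up to one. The last two terms have mean zero, and the AGM tries to remove them.

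Removing $u_iw_j$ requires knowing the regulators of gene $j$. Over the $d$ neighbors of $j$, the sample averages of these terms form an approximately Gaussian vector. Each choice of $k$ regulators suggests a different value for this vector. The construction below makes the wrong suggestions as plausible as the right one.

### 2.2 | Decoy regulators

A *configuration* is a pair $g=(T,A)$ of $p\times p$ matrices with $T$ symmetric. Both have zero diagonal, are supported on the edges of a graph of maximum degree at most $d$, and have entries $O(\sqrt{\log p})$. Write $\|g\|^2=\sum_{i<j}T_{ij}^2+\sum_{i\ne j}A_{ij}^2$.

Let $\mathbf z\in\mathbb R^p$ be centered Gaussian with unit variances and $\operatorname{Cov}(z_i,z_j)=\{r_ir_j/(nv_{ij})\}^{1/2}T_{ij}$. Define
$$u_j=\sqrt{r_j}\,z_j+\sqrt{(1-r_j)/n}\,\sum_iA_{ij}z_i,\tag{2}$$
$$\Theta=I-\Xi/\sqrt n,\qquad \Xi_{ij}=\sqrt{v_{ij}}\,T_{ij}+c_{ij}A_{ij}+c_{ji}A_{ji},\tag{3}$$
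and $\Sigma_W=\Theta^{-1}-\operatorname{Cov}(\mathbf u)$.

Suppose that the $j$th column of $A$ ranges over a sum $\mathcal C_{j1}+\dots+\mathcal C_{jk_j}$ of $k_j\le k$ fixed finite lists of vectors. For every $\mathbf a$ in every list, include the regulator
$$\sqrt{r_j}\,z_j+k_j\sqrt{(1-r_j)/n}\;\mathbf a^\top\mathbf z .\tag{4}$$
Then $u_j$ is the average of $k_j$ regulators, one from each list. The other members of the lists are decoys. If fewer than $q$ regulators have been defined, add independent standard normal variables. Apart from these additions, $\mathbf x$ is a fixed function of $\mathbf z$. A lower bound for estimators that see $(\mathbf z,\mathbf y)$ therefore applies to those that see $(\mathbf x,\mathbf y)$.

**Remark 1. Nonsingular regulators.** The matrix $\Sigma_X$ in this construction can be singular, but this is not essential. Add independent $N(0,\eta^2I)$ noise to $\mathbf x$ and subtract $\eta^2B^\top B$ from $\Sigma_W$, leaving $\Theta$ unchanged. As $\eta\to0$, the joint law of $\mathbf z$, $\mathbf y$ and the standardized noise converges in total variation to one in which the noise is independent. Our priors have finite support, so their Bayes risks converge too.

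### 2.3 | Statistical properties

Fix $c_0>0$ and let $R=\operatorname{diag}(r_1,\dots,r_p)$ be given, with all $r_j\in[c_0,1-c_0]$. All other quantities may depend on $n$, and $1\le d<p$.

**Condition 1.** Each column of $B$ has at most $k$ nonzero entries. Each column of $\Theta$ has at most $d$ nonzero off-diagonal entries.

**Condition 2.** $\|\Sigma_U-R\|\le\delta$ and $\|\Sigma_W-(I-R)\|\le\delta$.

**Condition 3.** With $h=k\log q+d\log p+\log n$,
$$\delta\to0,\qquad h=o(\delta\sqrt n),\qquad k\log h=o(d),\qquad q/p\to\infty .$$

Condition 2 describes a weak network, and $\delta$ may tend to zero arbitrarily slowly. Condition 3 allows both $p$ and $q$ to exceed $n$. No lower bound on the eigenvalues of $\Sigma_X$ is assumed, and the listed conditions of Fan et al contain none either.

Let $\mathcal P$ be the set of distributions satisfying Conditions 1 and 2. For a graph $G$, let $\mathcal P(G)$ contain those whose network is a subgraph of $G$. Define
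$$\mathcal R_j(G)=n\inf_{\hat{\boldsymbol\theta}_j}\sup_{\mathcal P(G)}E\|\hat{\boldsymbol\theta}_j-\boldsymbol\theta_j\|^2,\qquad \mathcal R(G)=n\inf_{\hat\Theta}\sup_{\mathcal P(G)}E\|\hat\Theta-\Theta\|_F^2 .$$
Define $\mathcal R$ like $\mathcal R(G)$, with the supremum over $\mathcal P$. A superscript $0$ restricts the infimum to estimators that use only the expressions.

Let $N_j$ be the neighborhood of $j$ in $G$, $d_j=|N_j|$ and $s=\sum_jd_j$. Put
$$D_j(H)=\min\Big\{\sum_{i\in N_j}r_ie^{-2\beta_i}:\ \beta_i\ge0,\ \sum_{i\in N_j}\beta_i\le H\Big\}.$$
This is the distortion-rate function of independent $N(0,r_i)$ variables, $i\in N_j$, at $H$ nats.¹³ The minimizer is $\beta_i=\frac12\{\log(r_i/\nu)\}_+$, with $\nu$ chosen so that $\sum\beta_i=H$.

**Theorem 1.** *Assume Condition 3. The following hold uniformly over graphs $G$ of maximum degree at most $d$ and over genes $j$.*

*(a) $\mathcal R_j^0(G)=d_j+o(d)$, and*
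$$\mathcal R_j(G)=d_j-(1-r_j)D_j(k\log q)+o(d).$$

*(b) $\mathcal R^0(G)=s+o(pd)$, and*
$$s-2\sum_j(1-r_j)D_j\{k\log(q/p)\}-o(pd)\le\mathcal R(G)\le s-\sum_j(1-r_j)D_j(k\log q)+o(pd).$$

If all $r_i=r$ and $d_j=d$, part (a) becomes
$$\mathcal R_j(G)/\mathcal R^0_j(G)=1-r(1-r)\,q^{-2k/d}+o(1).\tag{5}$$
If also $G$ is $d$-regular and $k\log p=o(d)$, part (b) places the Frobenius saving between one and two times the saving in (5), up to $o(1)$.

The next theorem treats the problem of Fan et al, in which the graph is unknown. Here the Frobenius constant is exact.

**Theorem 2.** *Assume Condition 3, $r_j=r$ for all $j$, and $\log h=o(\log p)$. Let $\rho=\min\{1,\,k\log q/(d\log p)\}$. Then $\mathcal R^0=2pd\log p\,\{1+o(1)\}$ and*
$$\mathcal R=2pd\log p\,\{1-2r(1-r)(1-\rho)+o(1)\}.$$

All lower bounds are proved with the distributions of Section 2.2. In them, every regulator has at most one target, every column of $B$ has absolute sum one, and every nonzero coefficient is at least $1/k$. The eigenvalues of $\Sigma$ tend to one. Since $k\sqrt{\log p/n}\to0$, these distributions satisfy Conditions 1 to 4 of Fan et al for the minimax concave penalty with tuning parameter of order $\sqrt{\log p/n}$. The lower bounds apply to the AGM under any tuning rule, and to any larger class of distributions.

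### 2.4 | Computation

The estimators attaining the upper bounds start from de-biased entries.¹⁴ For Theorem 1, we average over all sets of $k$ regulators and subtract a shrunken estimate of the cross terms. For Theorem 2, we screen edges singly and in groups suggested by the candidate regulator sets. Both procedures use exhaustive search. They establish what is statistically possible and are not proposed for routine use.

## 3 | EXAMPLES

In each example $\delta=n^{-1/4}$.

**Example 1.** Let $r_j=r$, $k=1$, $d=\lceil\log p\rceil$, $q=p^d$ and $n=q^5$. The growth conditions of Fan et al hold, including $q^4/n\to0$, and so do those of Theorem 2. Since $\rho=1$, we have $\mathcal R/\mathcal R^0\to1$. Each gene has one regulator with coefficient one, which explains the fraction $r$ of its variance. Nevertheless, measuring the regulators gives no first-order minimax gain.

**Example 2.** Let $r_j=1/2$, $k=1$, $d=\lceil\sqrt{\log p}\rceil$, $q=p^2$ and $n=\lceil\sqrt p\rceil$. Then $\rho\to0$, so regulators halve the minimax risk when the graph is unknown. However, $k\log(q/p)/d\to\infty$, so Theorem 1(b) gives $\mathcal R(G)/\mathcal R^0(G)\to1$ for $d$-regular $G$. The regulators help to locate weak edges, but they do not help to estimate edges whose locations are known.

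**Example 3.** Assume Condition 3. Suppose that gene $j$ has $r_j=0.1$ and $d$ neighbors with $r_i=0.9$. By Theorem 1(a), the fraction saved is $0.81\,q^{-2k/d}+o(1)$. It is about 81%, 30% and 1.5% when $k\log q/d$ tends to $0$, $1/2$ and $2$, respectively.

## 4 | DISCUSSION

A bound on the number of regulators per gene does not by itself guarantee assistance. Consistent prediction of a gene from its regulators needs only $k\log q=o(n)$. The full minimax gain needs $k\log q=o(d)$ for estimating a gene's known edges, and $k\log q=o(d\log p)$ for estimating an unknown graph. A larger sample does not relax either requirement. A shorter list of candidates, chosen from outside knowledge, does.

The results have three main limitations. First, they are worst-case statements, and the decoys have correlation tending to one with the true regulators. They do not describe a well-conditioned $\Sigma_X$. Second, the matching upper bounds require a weak network and slow estimators. Third, we have not closed the factor of two in Theorem 1(b). It arises because the biases contributed by the two ends of an edge can reinforce each other.

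## APPENDIX A

## PROOF OF THEOREM 1

Write $H=k\log q$ and $L=\log p$. The constant $C$ may depend on $c_0$ and on the small numbers $\varepsilon,\eta$, which are sent to zero after $n\to\infty$. We use two standard facts.

**(F1)** Let $\hat\Gamma$ be the second moment matrix of $m$ independent $N(0,\Gamma)$ vectors, where $\Gamma$ has rank at most $\ell$, and let $\ell+x\le m$. With probability at least $1-2e^{-x}$, for all $\mathbf b,\mathbf b'$,
$$|\mathbf b^\top(\hat\Gamma-\Gamma)\mathbf b'|\le C\{(\ell+x)/m\}^{1/2}(\mathbf b^\top\Gamma\mathbf b)^{1/2}(\mathbf b'^\top\Gamma\mathbf b')^{1/2}.$$
See Vershynin,¹⁵ Theorem 4.6.1.

**(F2)** A centered Gaussian quadratic form with variance $\sigma^2$ has fourth moment at most $15\sigma^4$. The sum of $m$ independent copies, divided by $\sqrt m$, exceeds $\sigma\sqrt2(\sqrt x+x/\sqrt m)$ with probability at most $e^{-x}$. This follows by diagonalization, as in Example 2.12 of Boucheron et al.¹⁶

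### A.1 | Two lemmas for the lower bounds

**Lemma 1.** *For large $n$, every configuration satisfies Condition 2. Under a configuration $g$, the log-likelihood ratio of another configuration $g'$, based on the sample of $(\mathbf z,\mathbf y)$, is*
$$\Lambda(g')=\mathcal Z(g'-g)-\tfrac12\|g'-g\|^2+\mathrm{Rem}.$$
*Here $\mathcal Z(\cdot)$ is linear, and $\mathcal Z(f)$ is a normalized sum of independent, identically distributed centered Gaussian quadratic forms with variance $\{1+o(1)\}\|f\|^2$. The mean and variance of $\mathrm{Rem}$ are $o(\|g'-g\|^2)$. All these estimates are uniform.*

*Proof.* Let $\epsilon_n=d\sqrt{L/n}$, which is $o(\delta)$. By their row and column sums, the perturbations of $\operatorname{Cov}(\mathbf z)$, of the coefficients in (2), and of $\Theta$ have operator norm $O(\epsilon_n)$. This gives Condition 2.

Let $\Omega$ be the covariance matrix of the $2p$ variables $z_j$ and $(y_j-\sqrt{r_j}z_j)/\sqrt{1-r_j}$. By (2) and (3), the first-order term of $\Omega-I$ is $\mathcal L(g)/\sqrt n$, where
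$$\mathcal L(g)=\begin{pmatrix}\big(\sqrt{r_ir_j/v_{ij}}\,T_{ij}\big)&A\\A^\top&\big(\sqrt{(1-r_i)(1-r_j)/v_{ij}}\,T_{ij}\big)\end{pmatrix},\qquad \tfrac12\|\mathcal L(g)\|_F^2=\|g\|^2.$$
The matrix $\Omega$ is formed from the three perturbed matrices by a fixed number of sums and products and one inversion. Hence $\|\Omega-I\|=O(\epsilon_n)$ and
$$\|\sqrt n(\Omega'-\Omega)-\mathcal L(g'-g)\|_F=O(\epsilon_n\|g'-g\|).$$

With $\hat\Omega$ the sample second moment matrix,
$$\Lambda(g')=\tfrac n2\operatorname{tr}\{(\Omega^{-1}-\Omega'^{-1})(\hat\Omega-\Omega)\}-n\,\mathrm{KL}\{N(0,\Omega)\,\|\,N(0,\Omega')\}.$$
The divergence is $\{1+o(1)\}\|\Omega'-\Omega\|_F^2/4$. Take $\mathcal Z(f)=\sqrt n\operatorname{tr}\{\mathcal L(f)(\hat\Omega-\Omega)\}/2$. The claims follow from $n\operatorname{Var}\{\operatorname{tr}(M\hat\Omega)\}=2\|\Omega^{1/2}M\Omega^{1/2}\|_F^2$ for symmetric $M$. ∎

The next lemma is a version of the known behavior of good codes.¹⁰˒¹¹ Below, $\mathbf Z$ is an independent standard normal vector.

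**Lemma 2.** *Let $\varepsilon>0$.*

*(i) For each $\beta\ge0$, there are $\ell$ and a random vector $\mathbf a\in\mathbb R^\ell$ with at most $e^{\ell\beta}$ values such that $E\operatorname{Var}(a_i\mid\mathbf a+\mathbf Z)\ge1-e^{-2\beta}-\varepsilon$ for every $i$.*

*(ii) There is a scalar $a$ with finitely many values such that $E\operatorname{Var}(a\mid a+Z)\ge1-\varepsilon$.*

*Proof.* In (i), we may assume $\beta>0$. Choose $\tau^2>0$, $\sigma^2<1$ and $\beta'<\beta$ with
$$\tfrac12\log(1+\tau^2/\sigma^2)<\beta',\qquad (1+\tau^2)^{-1}<e^{-2\beta}+\varepsilon/2 .$$
We apply the resolvability theorem of Han and Verdú¹⁷ (Theorem 4) to the Gaussian channel. It supplies $\mathbf a$ with at most $e^{\ell\beta'}$ values such that $\mathbf a+\sigma\mathbf Z'$ is within total variation $\omega_\ell\to0$ of $N(0,(\tau^2+\sigma^2)I)$. Here $\mathbf Z'$, and $\mathbf Z''$ below, are independent standard normal vectors.

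Write $\mathbf Z=\sigma\mathbf Z'+\sqrt{1-\sigma^2}\,\mathbf Z''$ and $\mathbf V=\mathbf a+\mathbf Z$. The law of $(\mathbf Z'',\mathbf V)$ is within $\omega_\ell$ of its law when $\mathbf a\sim N(0,\tau^2I)$. In that Gaussian case, the least mean squared error for predicting $\mathbf Z''$ from $\mathbf V$ is $\ell-\ell(1-\sigma^2)/(1+\tau^2)$.

Project $E(\mathbf Z''\mid\mathbf V)$ onto the ball of radius $M\sqrt\ell$. On $\{\|\mathbf Z''\|\le M\sqrt\ell\}$, this does not increase the squared error and bounds it by $4M^2\ell$. The complement contributes at most $12\ell/M^2$ to the mean squared error of the projected predictor, under either law. Therefore
$$E\|\mathbf Z''-E(\mathbf Z''\mid\mathbf V)\|^2\ge\ell-\frac{\ell(1-\sigma^2)}{1+\tau^2}-4M^2\ell\omega_\ell-\frac{12\ell}{M^2}.$$
Also $E(\mathbf Z''\mid\mathbf V)=\sqrt{1-\sigma^2}\,E(\mathbf Z\mid\mathbf V)$. Taking $M$ and then $\ell$ large gives
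$$E\|\mathbf a-E(\mathbf a\mid\mathbf V)\|^2=\ell-E\|E(\mathbf Z\mid\mathbf V)\|^2\ge\ell(1-e^{-2\beta}-\varepsilon).$$
A uniformly random cyclic shift of $\mathbf a$ makes the bound hold in each coordinate. It leaves at most $\ell e^{\ell\beta'}\le e^{\ell\beta}$ values.

For (ii), use the same argument with $\ell=1$, a large $\tau$, and a fine finite discretization of $N(0,\tau^2)$. ∎

### A.2 | Lower bounds

*A code for one column.* Given a budget $H'$, take the optimal rates in $D_j\{(H'-\varepsilon d)_+\}$. Truncate them at $1/\varepsilon$ and round them down to multiples of $\varepsilon$. Divide the neighbors with each positive rate into blocks of the length supplied by Lemma 2(i). Give rate zero to the at most $C$ neighbors left over. Since $D_j$ is 2-Lipschitz, the resulting rates $\beta_{ij}$ satisfy
$$\sum_{i\in N_j}r_ie^{-2\beta_{ij}}\le D_j(H')+4\varepsilon d+C.\tag{A1}$$

Draw the blocks of the $j$th column of $A$ independently from the laws of Lemma 2(i), and set entries of rate zero to zero. If $H'\le\varepsilon d$, the column is zero and one regulator suffices. Otherwise, distribute the blocks among $k$ groups, always adding to the group with the fewest possible values. Each group defines a list whose log-cardinality is at most
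$$(H'-\varepsilon d)/k+C\le H'/k-\log(2k),$$
by Condition 3. Thus gene $j$ needs at most $e^{H'/k}/2$ regulators.

*The priors.* Independently of these codes, draw the $T_{ij}$ on the edges of $G$ independently from the law of Lemma 2(ii).

For (a), use $H'=H$ in column $j$. For $i\in N_j$, draw $A_{ji}$ independently from the law of Lemma 2(ii), and write $\beta_{ji}=\infty$. Set the other entries of $A$ to zero. At most $q/2+Cp\le q$ regulators are needed.

For (b), use independent codes with $H'=k\log(q/p)$ in all columns. Again at most $q$ regulators are needed. Both priors are supported on $\mathcal P(G)$.

*The risk for one edge.* Reveal the whole configuration except $T_{ij}$ and the blocks containing $A_{ij}$ and $A_{ji}$. A scalar draw counts as a block. The hidden vector has bounded dimension, and its prior is one of finitely many finitely supported laws.

By Lemma 1, (F2) and the Lyapunov central limit theorem, its log-likelihood ratios converge jointly in distribution. Their limits are those for observing the hidden vector plus standard normal noise. The posterior covariance matrix is a bounded continuous function of these ratios, so its expectation converges. This holds along any sequence of edges and revealed values, and is therefore uniform.

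In the limit, the three hidden parts are independent under the posterior. By (3), Lemma 2 and $v_{ij}+c_{ij}^2+c_{ji}^2=1$, every estimator has average risk
$$nE(\hat\theta_{ij}-\theta_{ij})^2\ge1-c_{ij}^2e^{-2\beta_{ij}}-c_{ji}^2e^{-2\beta_{ji}}-\varepsilon-o(1).$$
Sum over $i\in N_j$ for (a), or over all ordered edges for (b), and apply (A1).

*Estimators without regulators.* The set of possible laws of $\mathbf y$ is the same for all $q\ge p$, because one can take $\mathbf u$ itself as the first $p$ regulators. The argument above remains valid when $q$ is increased, as it uses $q$ only to count regulators. Taking $q$ so large that all $D_j$ terms are $o(d)$ gives the lower bounds for $\mathcal R_j^0(G)$ and $\mathcal R^0(G)$.

### A.3 | A lemma on Gaussian means

We need an analogue of the Stam bound that holds for each fixed mean. The estimator combines a progressive mixture¹⁸ with a linear filter. Identity (A2) below is known;¹⁹ we include its short proof.

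**Lemma 3.** *Let $\mathbf V\sim N(\mathbf a,I_\ell)$, let $\pi$ be a finite mixture of possibly degenerate normal laws, and let $\nu_i\in(0,1]$. There is a randomized estimator, depending only on $\pi$ and the $\nu_i$, such that for all $\mathbf a$ and all $\lambda_i\ge0$,*
$$\sum_i\lambda_iE(\hat a_i-a_i)^2\le\sum_i\lambda_i(1-\nu_i+\nu_i\log\nu_i)+2\max_i(\lambda_i\nu_i)\,K,$$
*where $K=\mathrm{KL}\{N(\mathbf a,I)\,\|\,\pi*N(0,I)\}$.*

*Proof.* Add an independent Brownian bridge to $t\mathbf V$. This gives $\mathbf V_t=t\mathbf a+\mathcal B_t$ for $0\le t\le1$, with $\mathcal B$ a standard Brownian motion. Put
$$M_t=\int e^{\mathbf b^\top\mathbf V_t-t\|\mathbf b\|^2/2}\pi(d\mathbf b),$$
and let $\mathbf m_t$ be the corresponding posterior mean. It grows at most linearly in $\mathbf V_t$. Itô's formula gives $d\log M_t=\mathbf m_t^\top d\mathbf V_t-\|\mathbf m_t\|^2dt/2$. Consequently,
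$$K=\tfrac12\|\mathbf a\|^2-E\log M_1=\tfrac12\int_0^1E\|\mathbf m_t-\mathbf a\|^2dt.\tag{A2}$$

Consider one coordinate and omit its index. Let
$$\phi(t)=\frac{\nu}{\nu+(1-\nu)t},\qquad \Phi(t)=\int_0^t\phi^2=t\phi(t),\qquad \hat a=\int_0^1(1-\phi)\,dV_t+\int_0^1\phi\,m_t\,dt .$$
Then $\hat a-a=\zeta_1$, where $d\zeta_t=(1-\phi)\,d\mathcal B_t+\phi(m_t-a)\,dt$ and $\zeta_0=0$. The function $F(t)=E\zeta_t^2$ satisfies
$$F'=(1-\phi)^2+2\phi E\{\zeta_t(m_t-a)\}\le(1-\phi)^2+\phi^2F/\Phi+\Phi\,E(m_t-a)^2 .$$
Hence $(F/\Phi)'\le(1-\phi)^2/\Phi+E(m_t-a)^2$. By the Cauchy–Schwarz inequality,
$$F(t)\le2\int_0^t(1-\phi)^2+2\Phi(t)\int_0^tE(m-a)^2,$$
so $F/\Phi\to0$ at zero. Since $\Phi(1)=\nu$, integration gives
$$F(1)\le\int_0^1\frac{(1-\nu)^2t}{\nu+(1-\nu)t}\,dt+\nu\int_0^1E(m_t-a)^2dt .$$
The first integral equals $1-\nu+\nu\log\nu$. Multiply by $\lambda_i$, sum, and use (A2). ∎

### A.4 | Pilot estimates

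Reserve $m=\lfloor\eta n\rfloor$ subjects, with second moment matrices $\check\Sigma_X$ and $\check\Sigma$. Let $\check{\mathbf b}_j$ be the least squares fit of $y_j$ using at most $k$ regulators. Let $\check{\boldsymbol\theta}_j$ minimize $\mathbf t^\top\check\Sigma\mathbf t/2-t_j$ over vectors with at most $d+1$ nonzero entries. Write $|\mathbf b|_X^2=\mathbf b^\top\Sigma_X\mathbf b$.

With probability at least $1-n^{-2}$, the following hold for all $j$ and all $2k$-sparse $\mathbf b,\mathbf b'$:
$$|\mathbf b^\top(\check\Sigma_X-\Sigma_X)\mathbf b'|\le C\sqrt{h/n}\,|\mathbf b|_X|\mathbf b'|_X,\qquad |\check{\mathbf b}_j-\mathbf b_j|_X^2+\|\check{\boldsymbol\theta}_j-\boldsymbol\theta_j\|^2\le Ch/n.\tag{A3}$$

The first bound is (F1) with a union bound over supports. For $\check{\mathbf b}_j$, the least squares inequality bounds the norm of the fitted error by twice the largest projection of the noise onto $2k$ columns. This is $O(\sqrt h)$ by (F2) and a union bound, and the first bound converts it to $|\cdot|_X$. For $\Delta_j=\check{\boldsymbol\theta}_j-\boldsymbol\theta_j$, minimality gives $\Delta_j^\top\check\Sigma\Delta_j\le-2\Delta_j^\top(\check\Sigma-\Sigma)\boldsymbol\theta_j$. Now apply (F1) to all sets of at most $2d+2$ genes.

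Project each column of every final estimator onto the unit ball around the corresponding column of $I$. This cannot increase the loss, and it makes events of probability $O(n^{-2})$ negligible. From now on, condition on a pilot sample satisfying (A3).

For a new subject, put
$$\check u_i=\check{\mathbf b}_i^\top\mathbf x,\qquad \check w_i=y_i-\check u_i,\qquad \check y_i=\check{\boldsymbol\theta}_i^\top\mathbf y .$$
Since $dh/n\to0$ and $\|\Theta-I\|=O(\delta)$, we have, uniformly over sets $F$ of at most $d+1$ genes,
$$\|\operatorname{Cov}(\check{\mathbf u}_F-\mathbf u_F)\|+\|\operatorname{Cov}(\check{\mathbf w}_F-\mathbf w_F)\|+\|\operatorname{Cov}(\check{\mathbf y}_F-\mathbf y_F)\|=o(1).\tag{A4}$$
Let $\kappa_{ij}=\operatorname{Cov}(\check u_i,\check w_j)=\check{\mathbf b}_i^\top\Sigma_X(\mathbf b_j-\check{\mathbf b}_j)$, and define the observable affine function $\hat\kappa_{ij}(\mathbf b)=\check{\mathbf b}_i^\top\check\Sigma_X(\mathbf b-\check{\mathbf b}_j)$. By (A3),
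$$\hat\kappa_{ij}(\mathbf b_j)-\kappa_{ij}=O(h/n)=o(n^{-1/2}).\tag{A5}$$

On $n'$ new subjects, compute the de-biased entries
$$\tilde\theta_{ij}=(\check{\boldsymbol\theta}_i)_j+(\check{\boldsymbol\theta}_j)_i-\frac1{n'}\sum_t\check y_{ti}\check y_{tj}.$$
Their bias is $-\Delta_i^\top\Sigma\Delta_j=o(n^{-1/2})$. Their variance is $\{1+o(1)\}/n'$ for $i\ne j$, and $O(1/n')$ for $i=j$. They use only expressions.

### A.5 | Upper bounds

Take $n'=n-m$. Estimate diagonal entries by $\tilde\theta_{jj}$ and non-edges by zero. Using $\tilde\theta_{ij}$ on the edges proves the upper bounds without regulators. For the assisted bound, fix $j$ with $N=N_j$ nonempty.

*Step 1: estimating the cross terms.* Let $\Gamma=\operatorname{Cov}(\check{\mathbf u}_N)$, so that $\|\Gamma-\operatorname{diag}(r_i)_{i\in N}\|=o(1)$. Write
$$\check w_j=\boldsymbol\gamma^\top\check{\mathbf u}_N+e,\qquad \boldsymbol\gamma=\Gamma^{-1}\boldsymbol\kappa_{Nj},$$
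with $e$ independent of $\check{\mathbf u}_N$. The difference $e-w_j$ is a linear function of $\mathbf x$ with variance $o(1)$. Thus, with $\sigma^2=1-r_j-\delta$, we have $\sigma^2\le\operatorname{Var}(e)\le\sigma^2+o(1)$.

Let $U$, $\check{\mathbf w}_j$ and $\mathbf e$ collect the $n'$ observations of $\check{\mathbf u}_N$, $\check w_j$ and $e$. Put
$$\hat\Gamma=U^\top U/n',\qquad \boldsymbol\psi=U^\top\mathbf e/\sqrt{n'},\qquad \mathbf V=\hat\Gamma^{-1/2}U^\top\check{\mathbf w}_j/(\sigma\sqrt{n'}).$$
Given $U$, we can write $\mathbf V=\mathbf a+\mathbf Z$ with $\mathbf Z$ standard normal and
$$\mathbf a=\sqrt{n'}\,\hat\Gamma^{1/2}\boldsymbol\gamma/\sigma+\mathbf Z_0 .$$
Here $\mathbf Z_0$ is independent of $\mathbf Z$, carries the excess variance, and has $E\|\mathbf Z_0\|^2=o(d)$.

By (F1), $\|\hat\Gamma-\Gamma\|\le C\sqrt{h/n}$ outside an event of probability $n^{-2}$ determined by $U$. We work outside this event, and in the analysis set the correction $\hat{\boldsymbol\psi}$ below to zero on it.

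For each set $J$ of $k$ regulators, consider the known affine space
$$\mathcal A_J=\{\sqrt{n'}\,\hat\Gamma^{-1/2}\hat{\boldsymbol\kappa}_{Nj}(\mathbf b)/\sigma:\ \operatorname{supp}\mathbf b\subset J\},$$
which has dimension at most $k$. By (A3), $\|\boldsymbol\kappa_{Nj}\|^2\le Ch/n$, so $E\|\mathbf a\|^2\le Ch$. By (A5) and $h^2/n\to0$, we have $E\operatorname{dist}(\mathbf a,\mathcal A_J)^2=o(d)$ whenever $J\supset\operatorname{supp}\mathbf b_j$.

On $\mathcal A_J$, place the normal law centered at the point nearest the origin, with variance $h$ in each direction of the space. Let $\pi$ be the uniform mixture over $J$. Keeping only one correct component gives
$$K\le H+\tfrac k2\log(1+h)+\tfrac12\operatorname{dist}(\mathbf a,\mathcal A_J)^2+\frac{\|\mathbf a\|^2}{2(1+h)} .$$
Hence $EK\le H+o(d)$.

Apply Lemma 3 conditionally on $U$ and $\mathbf Z_0$. Take $\lambda_i=r_i$ and $\nu_i=e^{-2\beta_i}$, where the $\beta_i$ attain $D_j(H)$. Then $\max_ir_i\nu_i=\nu\le1$ and $\sum_ir_i\nu_i\log\nu_i=-2\nu H$. It follows that
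$$E\sum_{i\in N}r_i(\hat a_i-a_i)^2\le\sum_{i\in N}r_i-D_j(H)+o(d).$$
Set $\hat{\boldsymbol\psi}=\sigma\hat\Gamma^{1/2}(\mathbf V-\hat{\mathbf a})$. Then $\boldsymbol\psi-\hat{\boldsymbol\psi}=\sigma\hat\Gamma^{1/2}(\hat{\mathbf a}-\mathbf a+\mathbf Z_0)$, while $E\|\boldsymbol\psi\|^2=(1-r_j)\sum_{i\in N}r_i+o(d)$. The exceptional event contributes $o(d)$ by the Cauchy–Schwarz inequality. Therefore
$$E\|\boldsymbol\psi-\hat{\boldsymbol\psi}\|^2\le E\|\boldsymbol\psi\|^2-(1-r_j)D_j(H)+o(d).\tag{A6}$$
In particular, $E\|\hat{\boldsymbol\psi}\|^2=O(d)$.

*Step 2: removing them.* Use $\hat{\boldsymbol\theta}_{Nj}=\tilde{\boldsymbol\theta}_{Nj}+\hat{\boldsymbol\psi}/\sqrt{n'}$. Up to a bias of norm $o(\sqrt d)$,
$$\sqrt{n'}(\boldsymbol\theta_{Nj}-\hat{\boldsymbol\theta}_{Nj})=\boldsymbol\xi-\hat{\boldsymbol\psi},\qquad \boldsymbol\xi=n'^{-1/2}\sum_t(\check{\mathbf y}_{tN}\check y_{tj}-E\check{\mathbf y}_N\check y_j).$$
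Here $E\|\boldsymbol\xi\|^2=d_j+o(d)$.

Let $\bar y_i=E(\check y_i\mid\check{\mathbf u}_N,e)$. For $i\in N$, the variable $\check y_i-\check u_i$ differs from $w_i$ by $o(1)$ in $L^2$. Moreover, $w_i$ is independent of $\check{\mathbf u}_N$ and has covariance $O(\delta)$ with $e$. Hence $\operatorname{Var}(\bar y_i-\check u_i)=o(1)$. Similarly, $\check y_j-e$ differs from $u_j$ by $o(1)$ in $L^2$. Condition 2 and (A4) give $\|\operatorname{Cov}(\check{\mathbf u}_N,u_j)\|+|\operatorname{Cov}(e,u_j)|=o(1)$, so $\operatorname{Var}(\bar y_j-e)=o(1)$.

Gaussian conditional covariances are constant. Thus $E(\boldsymbol\xi\mid U,\mathbf e)$ is obtained from $\boldsymbol\xi$ by replacing each $\check y$ with $\bar y$, and
$$E\|E(\boldsymbol\xi\mid U,\mathbf e)-\boldsymbol\psi\|^2=o(d).$$
The correction $\hat{\boldsymbol\psi}$ depends only on $U$, $\mathbf e$ and independent randomization. Consequently $E\boldsymbol\xi^\top\hat{\boldsymbol\psi}=E\boldsymbol\psi^\top\hat{\boldsymbol\psi}+o(d)$, and (A6) yields
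$$E\|\boldsymbol\xi-\hat{\boldsymbol\psi}\|^2=d_j-E\|\boldsymbol\psi\|^2+E\|\boldsymbol\psi-\hat{\boldsymbol\psi}\|^2+o(d)\le d_j-(1-r_j)D_j(H)+o(d).$$
Letting $\eta\to0$ proves (a). Summing over columns proves (b). ∎

## APPENDIX B

## PROOF OF THEOREM 2

Write $c^2=r(1-r)$ and $v=1-2c^2$. The assumptions give $\log d=o(L)$.

### B.1 | Lower bound

If $\rho\le\varepsilon$, let $d_1=0$. Otherwise let $d_1=\lfloor(\rho-\varepsilon/2)d\rfloor$. Put $d_0=d-d_1$. For large $n$, $d_1\ge(\rho-\varepsilon)d$, and each nonzero $d_\iota$ is at least $\varepsilon d/3$.

Independently, give each pair of genes a mark of type $\iota\in\{0,1\}$ with probability $(1-\varepsilon)d_\iota/p$, and otherwise no mark. A pair with a mark of type $\iota$ becomes an edge if each endpoint carries at most $d_\iota$ marks of that type. The resulting graph has maximum degree at most $d$.

With $\lambda^2=2(1-\varepsilon)L$, set
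$$(T_{ij},A_{ij},A_{ji})=\begin{cases}g_0=\lambda(1,0,0)&\text{on edges of type }0,\\ g_1=\lambda(\sqrt v,c,c)&\text{on edges of type }1,\end{cases}$$
and zero elsewhere. Both vectors have norm $\lambda$. By (3), $\Xi_{ij}^2$ equals $v\lambda^2$ for type 0 and $\lambda^2$ for type 1.

Each column of $A$ is $c\lambda$ times the indicator of at most $d_1$ genes. It is therefore a sum of $k$ vectors, each from a list of size at most $p^{\lceil d_1/k\rceil}$. When $d_1>0$, the number of regulators needed is at most
$$pk\,p^{d_1/k+1}\le p^{d_1/k+3}\le p^{\rho d/k}\le q,$$
because $(\rho d-d_1)/k\to\infty$. When $d_1=0$, $p$ regulators suffice. The prior is thus supported on $\mathcal P$.

Fix a pair and reveal all other marks. With probability tending to one, both endpoints carry fewer than $d_\iota$ other marks of each type with $d_\iota>0$. On this event, marking the pair adds that edge and changes nothing else.

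Suppose that its true type is $\iota$. By Lemma 1 and Chebyshev's inequality, the log posterior odds of any type $\iota'$ against no mark are at most
$$\log(2d/p)+\tfrac12\lambda^2-\tfrac12\|g_{\iota'}-g_\iota\|^2+o_P(L)\le-\varepsilon L+o_P(L).$$
The posterior mean of $\Xi_{ij}$ is bounded by $\lambda$ and is therefore $o(\lambda)$ in $L^2$. The Bayes risk for $\Xi_{ij}$ is at least $(1-\varepsilon)(vd_0+d_1)\lambda^2\{1-o(1)\}/p$. Summing over ordered pairs gives
$$\mathcal R\ge2pdL\{v+2c^2\rho-O(\varepsilon)-o(1)\}.$$
Increasing $q$ as in A.2 gives the lower bound for $\mathcal R^0$.

### B.2 | Upper bound

First assume $\rho<1$, so that $H=\rho dL$. Use the pilot sample of A.4, a screening sample of size $n'=n-2m$, and a final sample of size $m$.

*Step 1: three statistics per pair.* On the screening sample, compute
$$V_{ij}=\frac{\sum_t\check u_{ti}\check w_{tj}}{c\sqrt{n'}},\qquad \tilde T_{ij}=\frac{-\sqrt{n'}\,\tilde\theta_{ij}-cV_{ij}-cV_{ji}}{\sqrt v},\qquad Q_{ij}=(\tilde T_{ij},V_{ij},V_{ji}).$$
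Let $\boldsymbol\epsilon_{ij}=Q_{ij}-EQ_{ij}$. Note that $\|Q_{ij}\|=\|Q_{ji}\|$ and
$$-\sqrt{n'}\,\theta_{ij}=\sqrt v\,E\tilde T_{ij}+cEV_{ij}+cEV_{ji}+o(1).\tag{B1}$$

Fix $j$ and a set $F$ of at most $d$ other genes. A unit linear combination of $(\boldsymbol\epsilon_{ij})_{i\in F}$ is a normalized sum of centered Gaussian quadratic forms. Each form is a sum of at most nine products, with one factor combining the genes in $F$ and the other belonging to gene $j$. By (A4), its variance is within $o(1)$ of that of the same combination of
$$(u_iu_j+w_iw_j)/\sqrt v,\qquad u_iw_j/c,\qquad u_jw_i/c .$$
By Condition 2, that variance is $1+o(1)$. Apply (F2) over a sufficiently fine net of the unit sphere of $\mathbb R^{3|F|}$, of size $e^{C|F|}$. For $0\le x=O(h)$, this gives
$$P\Big\{\sum_{i\in F}\|\boldsymbol\epsilon_{ij}\|^2>(2+\varepsilon)x+C|F|\Big\}\le e^{-x}.\tag{B2}$$

*Step 2: candidate groups.* For each set $J$ of $k$ regulators, let $\mathcal K_{jJ}$ contain the genes $i\ne j$ for which some $\mathbf b$ supported on $J$ satisfies
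$$(\mathbf b-\check{\mathbf b}_j)^\top\check\Sigma_X(\mathbf b-\check{\mathbf b}_j)\le C_1h/n,\qquad \sqrt n\,|\hat\kappa_{ij}(\mathbf b)|\ge1 .$$
Choose $C_1$ so that, by (A3), $\mathbf b_j$ satisfies the first inequality.

For $i\in\mathcal K_{jJ}$, (A3) implies $|\mathbf b_i^\top\Sigma_X(\mathbf b-\check{\mathbf b}_j)|\ge1/(2\sqrt n)$. The projection of $u_i$ onto the regulators in $J\cup\operatorname{supp}\check{\mathbf b}_j$ therefore has variance at least $1/(Ch)$. The sum of these variances over all $i$ is at most $2k\|\Sigma_U\|$. Hence $|\mathcal K_{jJ}|\le Ckh\le h^2$.

Let $\mathcal F_j$ consist of all sets of at most $d$ genes contained in some $\mathcal K_{jJ}$. Then
$$\log|\mathcal F_j|\le H+d\log(h^2+1)=H+o(dL).$$
For the analysis, fix $J\supset\operatorname{supp}\mathbf b_j$ and write $\mathcal K_j=\mathcal K_{jJ}$. By (A5),
$$|EV_{ij}|\le2/c\qquad\text{whenever } i\notin\mathcal K_j.\tag{B3}$$

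*Step 3: screening.* Select every pair with $\|Q_{ij}\|^2>(2+2\varepsilon)L$. In addition, for each $j$, choose a maximal family of disjoint sets $F\in\mathcal F_j$ satisfying
$$\sum_{i\in F}\|Q_{ij}\|^2>2H+2\varepsilon dL,\tag{B4}$$
and select the pairs $\{i,j\}$ with $i$ in these sets.

Call a pair *special* if it is an edge, or $i\in\mathcal K_j$, or $j\in\mathcal K_i$. There are at most $2ph^2$ special pairs. For all other pairs, (B1) and (B3) give $\|EQ_{ij}\|\le C$. By (B2), each of them passes the first rule with probability at most $1/p$.

Next apply (B2) with $x=\log|\mathcal F_j|+L$ and a union bound. With probability at least $1-1/p$, every $F\in\mathcal F_j$ satisfying (B4) contains some $i$ for which $\{i,j\}$ is special. By disjointness, gene $j$ then contributes at most $d$ pairs for each special pair at $j$. Otherwise it contributes at most $p$ pairs. The expected number of selected pairs is thus at most $Cph^3$.

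*Step 4: selected pairs.* Recompute $\tilde\theta_{ij}$ on the final sample. Retain the diagonal, and retain a selected pair if $m\tilde\theta_{ij}^2>18\log h$. Set all other entries to zero.

By (F2), a selected non-edge is retained with probability at most $2h^{-6}$. By the Cauchy–Schwarz inequality, its risk is at most $Ch^{-3}/m$. A selected edge has risk at most $C\log h/m$. The selected pairs and the diagonal therefore contribute $O(pd\log h/n)=o(pdL/n)$.

*Step 5: missed edges.* Let $\mathcal M$ be the set of unselected edges, and put $n_{ij}=1\{i\in\mathcal K_j\}+1\{j\in\mathcal K_i\}$. In (B1), discard the terms bounded by (B3) and apply the Cauchy–Schwarz inequality to the rest. This gives
$$\sqrt{n'}\,|\theta_{ij}|\le(v+c^2n_{ij})^{1/2}\|Q_{ij}\|+\|\boldsymbol\epsilon_{ij}\|+5.\tag{B5}$$

The set $F_j=\{i\in\mathcal K_j:\{i,j\}\in\mathcal M\}$ belongs to $\mathcal F_j$ and is disjoint from the sets chosen for gene $j$. By maximality, it does not satisfy (B4). Also $|\mathcal M|\le pd/2$, and no pair in $\mathcal M$ passes the first rule. Therefore
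$$\begin{aligned}\sum_{\mathcal M}(v+c^2n_{ij})\|Q_{ij}\|^2&=v\sum_{\mathcal M}\|Q_{ij}\|^2+c^2\sum_j\sum_{i\in F_j}\|Q_{ij}\|^2\\&\le v(1+\varepsilon)pdL+c^2p(2H+2\varepsilon dL).\end{aligned}$$
The sum of $E(\|\boldsymbol\epsilon_{ij}\|+5)^2$ over all edges is $O(pd)$. Each edge appears twice in the Frobenius norm, so (B5) and Step 4 yield
$$n'E\|\hat\Theta-\Theta\|_F^2\le2pdL\{v+2c^2\rho+O(\varepsilon)+o(1)\}.$$
Let $\varepsilon$ and $\eta$ tend to zero, and note that $v+2c^2\rho=1-2r(1-r)(1-\rho)$.

Finally, replace $Q_{ij}$ by the scalar $\sqrt{n'}\,\tilde\theta_{ij}$, omit the group rule, and call only the edges special. Steps 3 and 4 are otherwise unchanged. In Step 5, each missed edge satisfies $\sqrt{n'}|\theta_{ij}|\le\sqrt{(2+2\varepsilon)L}+|\epsilon_{ij}|+1$. This estimator uses only expressions and gives $\mathcal R\le\mathcal R^0\le2pdL\{1+o(1)\}$. That covers $\mathcal R^0$ and the case $\rho=1$. ∎
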